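# Optimal Acceleration of PID Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the effective horizon $H=1/(1-\gamma)$ is long, Temporal Difference (TD) Learning needs order $H$ samples per state to reach even a constant relative error. PID TD Learning was proposed to shorten this phase, but its existing analysis does not show that fewer samples suffice. We prove that they do. With explicit gains, we give a finite-sample bound that applies to every finite Markov chain, under synchronous or asynchronous updates, and improves polynomially when the chain is diffusive. For the random walk on any connected regular graph with at least $\sqrt H$ vertices, PID TD Learning needs $O(H^{3/5}\log H)$ samples per state, while TD Learning needs $\Omega(H)$. We also determine the best mean-square decay time over all constant gains. On a long cycle, its exponent is $1$ for the P controller, $2/3$ for PI and PD, and $3/5$ for PID.

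## 1 Introduction

Value Iteration (VI) shrinks its error by a factor $\gamma$ per iteration, so it takes about $H$ iterations to make constant progress. TD Learning (Sutton, 1988), its sample-based counterpart, has the same weakness.

Farahmand and Ghavamzadeh (2021) placed a Proportional-Integral-Derivative (PID) controller in the loop of VI. For reversible chains, the resulting iteration has spectral radius $\rho=1-\Theta(H^{-1/2})$. Bedaywi, Rakhsha and Farahmand (2024) derived a sample-based version, PID TD Learning. Their acceleration result (Theorem 2 there) assumes synchronous updates and learning rate $\epsilon/(t+T)$, where $T\ge c_1\epsilon/(1-\rho)$ and $c_1\ge16$. It bounds the squared error by an $O(1/t)$ statistical term plus an optimization term proportional to

$$\Big(\frac{T}{t+T}\Big)^{\epsilon(1-\rho)}\ \ge\ \exp\big(-(1-\rho)^2t/16\big).$$

Even with the accelerated value of $\rho$, this term needs order $H$ iterations to decrease. Whether the algorithm can beat the linear dependence of TD Learning on $H$ was therefore left open.

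The obstacle is that an aggressive controller amplifies sampling noise, whose size in turn grows with the current error. We show that this feedback is governed by how often the chain returns to its starting state. Our contributions are:

- An error bound for PID TD Learning that covers asynchronous updates, has constants independent of the number of states, and has an exponentially decaying optimization term (Section 4.1).
- A polynomial separation between the sample complexities of PID TD Learning and TD Learning (Section 4.2).
- A lower bound over all constant gains, showing that our exponents are optimal and that the I and D terms are both needed to attain them (Section 4.3).

## 2 Background

Fix a policy $\pi$ in a Markov Decision Process with $n$ states and rewards in $[0,1]$. Let $P$ be its transition matrix, $r$ its expected reward, and $A=I-\gamma P$. The value function is $V^\pi=A^{-1}r$.

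We call a positive probability vector $\nu$ *admissible* if $\gamma\nu P\le\nu$. Any positive stationary distribution is admissible. So is the discounted occupancy measure of a uniform start, so an admissible $\nu$ always exists. We fix one and take inner products, norms and adjoints in $L^2(\nu)$. The symmetric and skew parts of $A$ are

$$S=(A+A^*)/2,\qquad N=(A-A^*)/2.$$

At iteration $t$, each state $x$ has an independent sample $(R_{x,t},X'_{x,t})$ of its reward and next state. Its TD error is

$$e_t(x)=R_{x,t}+\gamma V_t(X'_{x,t})-V_t(x).$$

In the *synchronous* model every state is updated, and we set $h=1$. In the *asynchronous* model a single state, drawn uniformly and independently, is observed and updated, and we set $h=1/n$. The latter is the model used in the experiments of Bedaywi et al. (2024). In either model, $t$ iterations use $ht$ samples per state on average. We write $M_t$ for the diagonal $0/1$ matrix of updated states.

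### 2.1 PID TD Learning

The algorithm stores $V,z,V'$, starting from $z=0$ and $V'=V_0$. At each updated state it simultaneously performs

$$\begin{aligned}
V&\gets V+\mu\,[\kappa_pe+\kappa_I(\beta z+\alpha e)+\kappa_d(V-V')],\\
z&\gets z+\mu\,[\beta z+\alpha e-z],\\
V'&\gets V'+\mu\,[V-V'].
\end{aligned}\tag{1}$$

We use a constant learning rate $\mu$.

## 3 Controllers and Their Gains

A *controller of order $m$* keeps a memory $w(x)\in\mathbb R^m$ at each state, initially zero. At an updated state it performs

$$V\gets V+ae+\mathsf c^\top w,\qquad w\gets w+\mathsf Dw+\mathsf be,$$

with fixed real coefficients shared by all states. The increments of $V(x)$ are the TD errors observed at $x$, convolved with the sequence $a,\mathsf c^\top\mathsf b,\mathsf c^\top(I+\mathsf D)\mathsf b,\dots$. Hence the iterates $V_t$ depend on the coefficients only through the *transfer function*

$$\phi(s)=a+\mathsf c^\top(sI-\mathsf D)^{-1}\mathsf b.$$

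TD Learning has order $0$, and the PI and PD variants have order $1$. Algorithm (1) has order $2$, with memory $(z,V-V')$ and

$$\phi(s)=\frac{s+\mu}{s+\mu(1-\kappa_d)}\Big(\mu(\kappa_p+\kappa_I\alpha)+\frac{\mu^2\kappa_I\alpha\beta}{s+\mu(1-\beta)}\Big).\tag{2}$$

Given $a>0$ and $1/3\ge\theta_0\ge\dots\ge\theta_m>0$, put $\eta=a\theta_0$. We analyze the controller

$$V\gets V+ae+\sum_{j=1}^m w_j,\qquad w_j\gets(1-\theta_j)w_j+\eta e,\tag{3}$$

whose transfer function is $\phi(s)=a+\sum_{j=1}^m\eta/(s+\theta_j)$.

**For $m=2$, this is PID TD Learning.** To see this, let

$$\zeta_\pm=\theta_0+\tfrac12(\theta_1+\theta_2)\pm\sqrt{\theta_0^2+\tfrac14(\theta_1-\theta_2)^2}$$

and choose

$$\mu=\zeta_+,\quad \kappa_d=1-\frac{\theta_1}\mu,\quad \alpha=1-\beta=\frac{\theta_2}\mu,\quad \kappa_I=\frac{a(\zeta_--\theta_2)}{\mu^2\alpha\beta},\quad \kappa_p=\frac a\mu-\kappa_I\alpha.\tag{4}$$

Then $\theta_1<\mu\le1$, and the transfer functions of (1) and (3) both equal

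$$a\,\frac{(s+\zeta_+)(s+\zeta_-)}{(s+\theta_1)(s+\theta_2)}.$$

For $m=1$, formula (2) realizes (3) as a PI controller with $\mu=1$, and also as a PD controller with $\mu=\theta_0+\theta_1$.

## 4 Theoretical Guarantees

We first bound the error of (3). We then compare it with TD Learning and show that other gains cannot improve the exponent.

### 4.1 Convergence Guarantee

Let $G(u)=\max_x\,(uI+S)^{-1}(x,x)$. For a reversible chain, this measures the expected number of returns to a state within about $\min(1/u,H)$ steps.

**Definition 1.** Let $d\in(0,1]$, $K\ge1$ and $1\le L\le H$. The policy is *$(d,K,L)$-diffusive* if

1. $\|Nf\|^2\le (K/L)\langle f,Sf\rangle$ for all $f$;
2. $G(u)\le Ku^{d-1}$ for all $u\ge1/L$.

Informally, up to time $L$ the drift does not dominate, and the chain returns at most about $t^{1-d}$ times in $t$ steps. Reversibility is not required.

**Proposition 1.**

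(a) Every policy is $(1,2,1)$-diffusive, for every admissible $\nu$.

(b) The simple random walk on a connected regular graph, with constant holding probability at most $1/2$, is $(\frac12,K,\min\{H,n^2\})$-diffusive.

(c) The walk on a cycle with step probabilities $p_+,p_-$, where $p_++p_-\ge1/2$, is $(\frac12,K,\min\{H,n^2,(p_+-p_-)^{-2}\})$-diffusive.

In (b) and (c), $\nu$ is uniform and $K$ is an absolute constant.

Set $q=(1-d)/d$ and $v_m=\sum_{i=0}^{m-1}q^i$, with $0^0=1$. The *speed-up exponent* is

$$\chi_m=\frac{d\,v_m}{d+v_m},\qquad\text{so that}\qquad \chi_0=0,\quad\chi_1=\frac d{1+d},\quad\chi_2=\frac d{1+d^2}.$$

For a small constant $c$, we choose

$$a=c^2,\qquad\theta_j=cL^{-b_j},\qquad b_j=\frac{q^m+q^{m-1}+\dots+q^{m-j}}{q^m+2v_m}\quad(0\le j\le m).\tag{5}$$

For PID with $d=1/2$, this gives $(b_0,b_1,b_2)=(1/5,2/5,3/5)$. The output is the averaged iterate

$$\bar V_T=\frac1{T^2}\sum_{i,j=0}^{T-1}V_{T+i+j},$$

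which takes fewer than $3T$ iterations. Finally, define

$$\sigma^2=\sum_x\nu(x)\operatorname{Var}\big[R+\gamma V^\pi(X')\mid x\big],\qquad \Gamma=\max_x\frac{\|A^{-1}\mathbf 1_x\|^2}{\nu(x)}.$$

**Theorem 1 (Convergence of PID TD).** For every $m\ge1$ and $K\ge1$ there are constants $c,C>0$, depending only on $m$ and $K$, with the following property. Suppose the policy is $(d,K,L)$-diffusive, and run (3) with parameters (5) in either sampling model. Let

$$\tau=CH/L^{\chi_m}.$$

Whenever $k=hT\ge\tau$,

$$\mathbb E\|\bar V_T-V^\pi\|^2\le C\Big(1+\frac\Gamma k\Big)e^{-k/\tau}\|V_0-V^\pi\|^2+\frac{C\,\Gamma\sigma^2}{k}.$$

If $\sigma=0$, then also $\mathbb E\|V_t-V^\pi\|^2=O(e^{-ht/\tau})$ as $t\to\infty$. In particular, PID TD Learning with gains (4) has $\tau=CH/L^{d/(1+d^2)}$.

By Proposition 1(a), the theorem applies to every policy with $\tau=O(H)$. The time $\tau$ is polynomially smaller than $H$ when $d$ and $K$ are fixed and $L$ is a positive power of $H$.

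The statistical term does not grow as $\tau$ shrinks. On a transitive chain with uniform $\nu$, the product $\Gamma\sigma^2$ is the $L^2(\nu)$ risk of the optimal asymptotic covariance studied by Khamaru et al. (2021). A sup-norm bound follows on dividing by $\min_x\nu(x)$. For uniform $\nu$ this costs a factor $n$, which also appears in the statistical constants of Bedaywi et al. (2024).

### 4.2 Acceleration Result

**Corollary 1.** In the setting of Theorem 1, let $V_0=0$ and $\varepsilon\in(0,1)$. PID TD Learning achieves $\mathbb E\|\bar V_T-V^\pi\|^2\le(\varepsilon H)^2$ with

$$O\Big(\frac{H}{L^{d/(1+d^2)}}\log\frac{2H}\varepsilon+\frac{H}{L^d\varepsilon^2}\Big)$$

samples per state. The implied constant depends only on $K$.

To establish acceleration, we need a lower bound on the actual error of TD Learning.

**Proposition 2.** Let $\nu$ be stationary and $\bar r=\nu r$. Run TD Learning from $V_0=0$ with any learning rates in $[0,1]$ that depend only on time, the state, and the states updated so far. If $\hat V$ is a fixed convex combination of $V_0,\dots,V_t$ and $ht\le H/2$, then

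$$\mathbb E\|\hat V-V^\pi\|^2\ge(\bar rH/2)^2.$$

Consider a connected regular graph with $n\ge\sqrt H$, and fix $\bar r>0$ and $\varepsilon<\bar r/2$. Then **PID TD Learning needs $O(H^{3/5}\log H)$ samples per state, whereas TD Learning needs more than $H/2$.** This comparison concerns the total error. It also does not rely on a larger step, because the weight that (1) puts on the new TD error is $\mu(\kappa_p+\kappa_I\alpha)=a<1$.

### 4.3 Optimality of the Gains

We say that a controller *contracts in time $\tau$* on a chain if, with all rewards zero,

$$\mathbb E\|V_t\|^2=O(e^{-ht/\tau})\quad\text{for every }V_0.$$

By linearity, this is the rate at which two runs on the same samples forget their initializations. It is the sample-based analogue of the spectral radius. Theorem 1 gives contraction in time $O(H^{1-\chi_m})$ when $L=H$.

**Theorem 2 (Optimal exponents).** Fix $m\ge0$ and $d\in(0,1)$. There is a constant $K$ and a family of reversible $(d,K,H)$-diffusive chains, indexed by $H\ge2$, with the following property. For every $\iota>0$ and all sufficiently large $H$, no controller of order $m$ contracts in time $H^{1-\chi_m-\iota}$, in either sampling model. For $d=1/2$, one may take the lazy walk on any cycle with $n\ge\sqrt H$.

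The gains in Theorem 2 may have any sign and size, and may be tuned to the chain. The optimal contraction times are therefore as follows, up to factors $H^{o(1)}$.

| Controller | Chains of Theorem 2 | Cycle |
|---|---|---|
| P (TD Learning) | $H$ | $H$ |
| PI or PD | $H^{1/(1+d)}$ | $H^{2/3}$ |
| PID | $H^{1-d/(1+d^2)}$ | $H^{3/5}$ |
| Order $m$ | $H^{1-\chi_m}$ | $H^{(m+1)/(2m+1)}$ |

The upper bound in the first row is the standard one for TD Learning.

## 5 Related Work

The closest work is Bedaywi et al. (2024), to which algorithm (1) is due. With exact Bellman updates, square-root acceleration on reversible chains was obtained by Farahmand and Ghavamzadeh (2021) and Goyal and Grand-Clément (2023). Lee (2026) compares joint-spectral-radius certificates for a corrected Q-Learning with and without momentum.

Khamaru et al. (2021) and Li, Lan and Pananjady (2023) obtain instance-optimal statistical errors through variance reduction. The deterministic term in the latter is linear in $H$, which is optimal in the worst case. Peng (2026) proves near-minimax sup-norm bounds for TD Learning along a single trajectory, for absolute errors at most one. We know of no earlier polynomial separation between PID TD Learning and TD Learning.

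Several of our tools come from stochastic optimization. Jain et al. (2018) and Even et al. (2021) establish acceleration under multiplicative noise for least squares. Using several momentum buffers, as in (3), is the aggregated momentum of Lucas et al. (2019). Yarotsky and Velikanov (2024) and Yarotsky (2025) describe stochastic gradient methods with memory by rational functions and a noise renewal equation, and the latter accelerates them with buffers at many time scales. Our Lemma 5 adapts their stability criterion. Those two analyses concern symmetric operators and memory that is updated everywhere at each step. Here $A$ need not be symmetric, and only visited states are updated.

The decomposition of the TD operator into symmetric and skew parts follows Liu and Olshevsky (2021). Berthier, Bach and Gaillard (2020) tune acceleration to the spectral dimension of a graph. Our averaging step is a weighted form of the argument of Polyak and Juditsky (1992).

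## 6 Conclusion

We proved that PID TD Learning can need polynomially fewer samples than TD Learning, and we determined how much each added memory variable improves the decay exponent.

The results have limitations. Theorem 1 prescribes the gains from $(d,K,L)$, whereas the earlier bound allows any gains with $\rho<1$. It gives no polynomial speed-up for chains with strong drift. Theorem 2 concerns asymptotic decay under constant gains. Single-trajectory sampling, adaptive gains and PID Q-Learning are not covered.

## A Proofs for Convergence Results (Section 4.1)

**Lemma 1.** The spectrum of $S$ lies in $[1/(2H),2]$. For every $f$,

$$\sum_x\nu(x)\,\mathbb E\big[(f(x)-\gamma f(X'))^2\mid x\big]\le2\langle f,Sf\rangle,\qquad\|Nf\|^2\le2\langle f,Sf\rangle.$$

*Proof.* Jensen's inequality and admissibility give $\|\gamma Pf\|^2\le\gamma^2\nu P(f^2)\le\gamma\|f\|^2$. The spectral claim follows because $1-\sqrt\gamma\ge1/(2H)$.

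The sum equals $\|f\|^2-2\gamma\langle f,Pf\rangle+\gamma^2\nu P(f^2)$, which is at most $2\langle f,Sf\rangle$. The same expansion, with $\|\gamma P^*\|=\|\gamma P\|\le1$, bounds $\|Af\|^2$ and $\|A^*f\|^2$ by $2\langle f,Sf\rangle$. This gives the bound on $Nf$. ∎

### A.1 Proof of Proposition 1

Part (a) follows from Lemma 1 and $G(u)\le1/u$.

For (b), let $P_0$ be the lazy simple random walk. Lyons and Oveis Gharan (2017, Theorem 1.3) show that, on a connected regular graph, the spectral measure of $I-P_0$ at any vertex gives mass at most $14\sqrt v$ to $(0,v]$. Its mass at zero is $1/n$. We have $N=0$ and $S\succeq(I-P)/2\succeq(I-P_0)/2$. Hence, for $u\ge n^{-2}$,

$$G(u)\le\frac1{nu}+\int_0^\infty\frac{7\sqrt v}{(u+v/2)^2}\,\mathrm dv=O(u^{-1/2}).$$

For (c), the symmetrized walk is covered by (b). If $Jf(x)=f(x+1)$, then $\|Nf\|\le|p_+-p_-|\,\|f-Jf\|$ and $\langle f,Sf\rangle\ge\|f-Jf\|^2/8$. ∎

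### A.2 Auxiliary Lemmas

In the rest of Appendix A, $\lesssim$ hides constants that depend only on $m$. Sums over $j$ run from $1$ to $m$. Put

$$c_0=Kc,\qquad\theta=\theta_m,\qquad\delta=\theta^2/\eta,\qquad u_j=\theta_{j-1}\theta_j/\eta,\qquad\phi_0=\phi(0).$$

Since $a=\eta/\theta_0\le\eta/\theta$, we have $\eta/\theta\le\phi_0\le(m+1)\eta/\theta$. The exponents in (5) satisfy

$$2b_m-b_0=1,\qquad b_m-b_0=\chi_m,\qquad(1-d)(b_j-b_0)=d\,b_{j-1}.$$

Thus $u_j\ge\delta=1/(cL)$ and $\theta_{j-1}u_j^{d-1}=c^{2-d}$. Definition 1 now gives

$$a,\theta_0\le c_0,\qquad\theta_{j-1}G(u_j)\le c_0,\qquad\|Nf\|^2\le c_0\delta\langle f,Sf\rangle.\tag{6}$$

We take $c_0$ small and $C_0$ large, both depending only on $m$. It suffices to prove Theorem 1 with

$$\tau=C_0\,(H\theta/\eta+1/\theta),$$

because this equals $C_0(c^{-2}HL^{-\chi_m}+c^{-1}L^{1-\chi_m})\le CHL^{-\chi_m}$.

Write $U=V-V^\pi$ and $\xi=(U,w_1,\dots,w_m)$. Define

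$$B_0f=(af,\eta f,\dots,\eta f),\qquad B_jf=(f,0,\dots,-\theta_jf,\dots,0),$$

where $-\theta_jf$ occupies the position of $w_j$. The mean increment of (3) is $hF\xi$, where

$$F\xi=-B_0AU+\sum_jB_jw_j.$$

We also use

$$\mathcal E_U=\langle U,SU\rangle,\qquad\mathcal E_w=\sum_j\frac{\|w_j\|^2}\eta,\qquad\mathcal E=\mathcal E_U+\mathcal E_w,\qquad Y=U+\sum_j\frac{w_j}{\theta_j}.$$

Our Lyapunov function is the quadratic form

$$\mathcal L(\xi)=\int_0^\infty e^{t/\tau}\,\mathcal E(e^{tF}\xi)\,\mathrm dt.$$

Let $F^0$ and $\mathcal L^0$ be the same objects with $S$ in place of $A$. Call a function *high* if it lies in the span of the eigenvectors of $S$ with eigenvalue above $4\delta$, and *low* if it is orthogonal to that span.

**Lemma 2.** The form

$$W=\frac{\|Y\|^2}{\phi_0}-\sum_j\frac{\|w_j\|^2}{\eta\theta_j}+\frac{4\mathcal E}\theta$$

satisfies $\|Y\|^2/\phi_0\le W\le\tau\mathcal E/2$ and $\mathcal L,\mathcal L^0\le W$. If all components of $\xi$ are high, then $\mathcal L(\xi)\le6\mathcal L^0(\xi)$.

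*Proof.* The lower bound on $W$ follows from $\theta_j\ge\theta$. The upper bound follows, for large $C_0$, from $\|Y\|^2\le4H\mathcal E_U+2m\eta\mathcal E_w/\theta^2$.

Consider a solution of $\dot\xi=F\xi+B_0p(t)$, and set $e=p-AU$. Then $\dot Y=\phi_0e$, so

$$\frac12\frac{\mathrm d}{\mathrm dt}\Big(\frac{\|Y\|^2}{\phi_0}-\sum_j\frac{\|w_j\|^2}{\eta\theta_j}\Big)=\langle U,e\rangle+\mathcal E_w=-\mathcal E_U+\mathcal E_w+\langle U,p\rangle.$$

Let $v=p-NU$. Using $\|\sum_jw_j\|^2\le m\eta\mathcal E_w$ and $a\le\eta/\theta$, we obtain

$$\frac{\dot{\mathcal E}}2\le a\langle SU,v-SU\rangle+\Big\langle v,\sum_jw_j\Big\rangle-\theta\mathcal E_w\le-\frac\theta2\mathcal E_w+\frac{(m+1)\eta}{2\theta}\|v\|^2.$$

Therefore $\dot W\le-2\mathcal E+2\langle U,p\rangle+4(m+1)\|v\|^2/\delta$. By (6), $\|v\|^2\le2\|p\|^2+2c_0\delta\mathcal E$. If $16(m+1)c_0\le1$, it follows that

$$\frac{\mathrm d}{\mathrm dt}\big(e^{t/\tau}W\big)\le e^{t/\tau}\Big(-\mathcal E+2\langle U,p\rangle+\frac{8(m+1)}\delta\|p\|^2\Big).\tag{7}$$

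Integrating with $p=0$ gives $\mathcal L\le W$. The same argument with $N=0$ gives $\mathcal L^0\le W$.

Now let $\xi$ be high. Then $\xi^0(t)=e^{tF^0}\xi$ remains high. Write $U^0$ for its first component and $\mathcal E^0=\mathcal E(\xi^0)$. The difference $e^{tF}\xi-\xi^0(t)$ starts at zero and solves the forced equation with $p=-NU^0$. For this difference, skewness of $N$ and (6) give

$$2\langle U,p\rangle=2\langle NU,U^0\rangle\le2\sqrt{c_0\delta\mathcal E}\,\sqrt{\mathcal E^0/(4\delta)}\le\tfrac12(\mathcal E+\mathcal E^0).$$

The last term in the bracket of (7) is at most $\mathcal E^0/2$. Hence $\int e^{t/\tau}\mathcal E\,\mathrm dt\le2\mathcal L^0(\xi)$ for the difference, and so $\mathcal L(\xi)\le6\mathcal L^0(\xi)$. ∎

**Lemma 3.** Suppose $Sf=\lambda f$, $\|f\|=1$ and $\lambda>4\delta$. Put $\Omega=\sqrt{\eta\lambda}$ and

$$D=a\lambda+\sum_j\min(\theta_j,\Omega^2/\theta_j).$$

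Then $\mathcal L^0(B_0f)\lesssim a+\eta/D$, and $\mathcal L^0(B_jf)\lesssim c_0/\eta$ for $j\ge1$.

*Proof.* We have $\Omega>2\theta$ and $\theta\le D\le a\lambda+m\Omega$. Let $\varrho=1/(2\tau)\le\theta/(2C_0)$, $s=-\varrho+iy$ and $\theta_j'=\theta_j-\varrho\ge\theta_j/2$. The function $\Lambda(s)=s+\lambda\phi(s)$ satisfies

$$\operatorname{Re}\Lambda=-\varrho+a\lambda+\sum_j\frac{\Omega^2\theta'_j}{\theta_j'^2+y^2},\qquad\operatorname{Im}\Lambda=y\,(1-g(y)),\qquad g(y)=\sum_j\frac{\Omega^2}{\theta_j'^2+y^2}.$$

The function $g$ decreases on $[0,\infty)$, with $g(\Omega/2)\ge2$ and $g(\sqrt{2m}\,\Omega)\le1/2$. Let $y_0$ be the point between these two where $g=1$. We claim that

$$|\Lambda(s)|\gtrsim D+\big||y|-y_0\big|.\tag{8}$$

By symmetry, take $y\ge0$. If $y\ge\sqrt{2m}\,\Omega$, then $\operatorname{Im}\Lambda\ge y/2$ and $\operatorname{Re}\Lambda\ge a\lambda-y$. So $|\Lambda|\gtrsim a\lambda+y$, which implies (8).

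If $y<\sqrt{2m}\,\Omega$, then $\operatorname{Re}\Lambda+\varrho\gtrsim D$. Since $D\ge\theta$, we get $\operatorname{Re}\Lambda\gtrsim D$ for large $C_0$. It remains to bound $|y-y_0|$. When $y\le\theta$,

$$\operatorname{Re}\Lambda\ge\Omega^2/(4\theta)-\varrho\gtrsim\Omega\gtrsim|y-y_0|.$$

When $y>\theta$, all terms of $g(y_0)-g(y)$ have the same sign. Keeping only the last gives

$$|\operatorname{Im}\Lambda|\ge\frac{y\,\Omega^2|y^2-y_0^2|}{4y^2y_0^2}\ge\frac{|y-y_0|}{8m}.$$

This proves (8), and hence $\int|\Lambda|^{-2}\mathrm dy\lesssim1/D$.

Let $\mathcal T=\lambda\phi/\Lambda=1-s/\Lambda$. For $|y|\le\Omega$ we have $|\mathcal T|\le1+2\Omega/|\Lambda|$. For $|y|>\Omega$ we have $|\mathcal T|\le(a\lambda+m\Omega)/|\Lambda|$. Therefore

$$\int|\mathcal T|^2\mathrm dy\lesssim\Omega+\frac{\Omega^2+a^2\lambda^2}D\lesssim\lambda\Big(a+\frac\eta D\Big)\lesssim c_0.$$

The middle step uses that either $\Omega\le a\lambda$ or $D\le(m+1)\Omega$. The last uses $\lambda\eta/D\le\eta/a=\theta_0$.

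By Lemma 2, the solutions multiplied by $e^{\varrho t}$ are square integrable, so Plancherel's theorem applies on $\operatorname{Re}s=-\varrho$. From the initial state $B_0f$, the coefficients of $f$ have Laplace transforms

$$\hat U=\frac{\mathcal T}\lambda,\qquad\hat w_l=\frac{\eta s}{(s+\theta_l)\Lambda}.$$

Since $|s|\le|s+\theta_l|$, we get $\mathcal L^0(B_0f)\lesssim\lambda^{-1}\int|\mathcal T|^2\mathrm dy+\eta/D\lesssim a+\eta/D$.

From the initial state $B_jf$, the transforms are

$$\hat U=\frac s{(s+\theta_j)\Lambda},\qquad\hat w_l=-\frac{\eta\lambda\hat U+\theta_j\mathbf 1_{l=j}}{s+\theta_l}.$$

All summands of $\phi(s)$ lie in one quadrant, so $|\eta/(s+\theta_l)|\le|\phi(s)|$. Thus $|\hat w_l|\le|\mathcal T|+\theta_j/|s+\theta_j|$. Using $\lambda/D\le1/a=\theta_0/\eta$, we conclude that

$$\mathcal L^0(B_jf)\lesssim\frac\lambda D+\frac{c_0+\theta_j}\eta\lesssim\frac{c_0}\eta.\qquad∎$$

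**Lemma 4.** Let $\Theta(\lambda)=a+\sum_j\theta_{j-1}/(u_j+\lambda)$. For every $f$ and every $j\ge1$,

$$\mathcal L(B_0f)\lesssim\langle f,\Theta(S)f\rangle\le\phi_0\|f\|^2,\qquad\mathcal L(B_jf)\lesssim\frac{c_0}\eta\|f\|^2.$$

*Proof.* Note that $\Theta(\lambda)\le\Theta(0)=\phi_0$. At the cost of a factor two, we may treat high and low $f$ separately.

For high $f$, we apply Lemmas 2 and 3, since $\mathcal L^0$ splits over an orthonormal eigenbasis of $S$. It remains to check that $a+\eta/D\le\Theta(\lambda)$. Let $j\ge1$ be the first index with $\theta_j\le\Omega$. Then $D\ge\theta_j+\Omega^2/\theta_{j-1}$, where for $j=1$ we use $a\lambda=\Omega^2/\theta_0$. Hence $\eta/D\le\theta_{j-1}/(u_j+\lambda)$.

Now let $f$ be low, with $\|f\|=1$. Since $a^2\delta\le\eta$,

$$\mathcal L(B_0f)\le W(B_0f)\le\phi_0+4(4a^2\delta+m\eta)/\theta\lesssim\eta/\theta.$$

Moreover, $\Theta(\lambda)\ge\eta/(5\theta)$ for $\lambda\le4\delta\le4u_m$. This completes the first bound for all $f$.

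For the second bound, the identity $FB_jf=-\theta_jB_jf-B_0Af$ gives

$$e^{tF}B_jf=e^{-\theta_jt}B_jf-\int_0^te^{-\theta_j(t-u)}e^{uF}B_0Af\,\mathrm du.$$

For low unit $f$, we have $\mathcal E(B_jf)\le5\theta_j^2/\eta$, and $\|Af\|\lesssim\delta$ by (6). Young's convolution inequality and the first bound yield

$$\mathcal L(B_jf)\lesssim\frac{\mathcal E(B_jf)}{\theta_j}+\frac{\mathcal L(B_0Af)}{\theta_j^2}\lesssim\frac{\theta_j}\eta+\frac{\phi_0\delta^2}{\theta_j^2}\lesssim\frac{c_0}\eta.\qquad∎$$

### A.3 Proof of Theorem 1

**One iteration.** Let $\mathbb E_t$ denote expectation given the past, and let $\xi=\xi_t$. Updating state $x$ adds

$$\Delta_x=e_t(x)B_0\mathbf 1_x+\sum_jw_j(x)B_j\mathbf 1_x$$

to $\xi$. For any positive semidefinite quadratic form $\mathcal Q$,

$$\mathbb E_t\mathcal Q(\xi_{t+1})\le\mathcal Q(\xi+hF\xi)+h\sum_x\mathbb E_t\mathcal Q(\Delta_x).\tag{9}$$

In the asynchronous model, this bounds the variance of the increment by its second moment. In the synchronous model, the $\Delta_x$ are conditionally independent, and we do the same for each of them. Lemma 1 also gives

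$$\mathbb E_t\|e_t\|^2\le2\sigma^2+4\mathcal E(\xi).\tag{10}$$

We have $\lambda\Theta(\lambda)\lesssim c_0$ on $[0,2]$ and $\phi_0\delta\lesssim1$. Splitting $AU=SU+NU$, Lemma 4 and (6) give $\mathcal L(F\xi)\lesssim c_0\mathcal E(\xi)$. The derivative of $\mathcal L$ in the direction $F\xi$ is $-\mathcal L(\xi)/\tau-\mathcal E(\xi)$. So, for small $c_0$ and every $\xi$,

$$\mathcal L(\xi+hF\xi)\le(1-h/\tau)\mathcal L(\xi)-\tfrac34h\,\mathcal E(\xi).\tag{11}$$

By (6), $\langle\mathbf 1_x,\Theta(S)\mathbf 1_x\rangle\lesssim c_0\nu(x)$. Let $A^{-1}$ act on $\xi$ componentwise. Lemma 4 and (10) imply

$$\sum_x\mathbb E_t\mathcal L(\Delta_x)\lesssim c_0(\sigma^2+\mathcal E(\xi)),\qquad\sum_x\mathbb E_t\mathcal L(A^{-1}\Delta_x)\lesssim\Gamma(1+\phi_0)(\sigma^2+\mathcal E(\xi)).$$

Set $\varpi=c_0/(\Gamma(1+\phi_0))$ and

$$\Phi_t=\mathbb E\big[\mathcal L(\xi_t)+\varpi\mathcal L(A^{-1}\xi_t)\big],\qquad E_t=\mathbb E\big[\mathcal E(\xi_t)+\varpi\mathcal E(A^{-1}\xi_t)\big].$$

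Since $A^{-1}$ commutes with $F$, inequality (11) applies to both parts of $\Phi_t$. For small $c_0$, (9) gives

$$\Phi_{t+1}\le(1-h/\tau)\Phi_t-\tfrac12hE_t+h\sigma^2.\tag{12}$$

Thus $\Phi_t\le e^{-ht/\tau}\Phi_0+\tau\sigma^2$, and $\Phi_0\le\tau E_0$ by Lemma 2. If $\sigma=0$, then $\mathbb E\|U_t\|^2\le2HE_t\le4H\Phi_t/h$, which proves the claim about $V_t$.

Summing (12) over $T\le t<3T$ and using $k\ge\tau$, we get

$$\bar E:=\frac1T\sum_{t=T}^{3T-1}E_t\le\frac{2\Phi_T}k+4\sigma^2\le2e^{-k/\tau}E_0+6\sigma^2.\tag{13}$$

**Averaging.** Write $\bar V_T=\sum_tp_tV_t$. The weights satisfy $p_t\le1/T$ and $|p_t-p_{t-1}|\le1/T^2$, and both quantities vanish outside $[T,3T-1]$.

Update (3) gives the exact identity $Y_{t+1}-Y_t=\phi_0M_te_t$. Let $\zeta_t=M_te_t+hAU_t$, which is a martingale difference. Summation by parts yields

$$h(\bar V_T-V^\pi)=\sum_tp_tA^{-1}\zeta_t+\sum_t(p_t-p_{t-1})\frac{A^{-1}Y_t}{\phi_0}.$$

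The argument for (9), together with (10), gives $\mathbb E\|A^{-1}\zeta_t\|^2\le h\Gamma(2\sigma^2+4E_t)$. Lemma 2 applied to $A^{-1}\xi_t$, together with $\phi_0\ge a=c^2$, gives

$$\frac{\mathbb E\|A^{-1}Y_t\|^2}{\phi_0^2}\le\frac{\tau E_t}{\varpi\phi_0}\le C\tau\Gamma E_t.$$

Using orthogonality in the first sum and Cauchy–Schwarz in the second,

$$\mathbb E\|\bar V_T-V^\pi\|^2\le C\Big(\frac{\Gamma(\sigma^2+\bar E)}k+\frac{\tau\Gamma\bar E}{k^2}\Big)\le\frac{2C\,\Gamma(\sigma^2+\bar E)}k.$$

The memory starts at zero, so $\mathcal E(A^{-1}\xi_0)=\langle A^{-1}U_0,U_0\rangle\le2H\|U_0\|^2$. Since $H/\phi_0\le\tau\le k$, we have $\Gamma E_0\le2(\Gamma+k)\|U_0\|^2$. Substituting (13) completes the proof. ∎

## B Proofs for Acceleration Results (Section 4.2)

### B.1 Proof of Corollary 1

We have $\langle V^\pi,SV^\pi\rangle=\langle V^\pi,r\rangle\le H$. Rewards have variance at most $1/4$, so Lemma 1 gives $\sigma^2\le1/2+4H\le5H$.

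Let $f=A^{-1}\mathbf 1_x$. Then $\langle f,Sf\rangle=\langle f,\mathbf 1_x\rangle$, and Cauchy–Schwarz gives $\langle f,Sf\rangle\le\langle\mathbf 1_x,S^{-1}\mathbf 1_x\rangle$. By Lemma 1, $S^{-1}\preceq(3H/L)(L^{-1}I+S)^{-1}$. Hence

$$\Gamma\le2H\cdot\frac{3H}L\,G(1/L)\le6KH^2L^{-d}.$$

Insert these bounds and $\|V^\pi\|\le H$ into Theorem 1. ∎

### B.2 Proof of Proposition 2

Let $u_t$ be the conditional expectation of $V^\pi-V_t$ given $M_0,\dots,M_{t-1}$. Then $u_{t+1}=u_t-D_tAu_t$ for a diagonal matrix $0\le D_t\le M_t$.

We have $Au_0=r\ge0$ and $Au_{t+1}=(I-D_t+\gamma PD_t)Au_t$. Thus $Au_t\ge0$ for all $t$, and so $u_{t+1}\ge u_t-M_tAu_t$. Taking expectations and using $\nu A=\nu/H$,

$$\nu\,\mathbb Eu_t\ge(1-h/H)^t\,\nu V^\pi\ge(1-ht/H)\,H\bar r.$$

Therefore $\nu\,\mathbb E[V^\pi-\hat V]\ge H\bar r/2$, and Jensen's inequality gives the claim. ∎

## C Proofs for Optimality Results (Section 4.3)

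### C.1 The Chains

Take the state space $\{0,1\}^J$ with $J=\lceil d\log_2H\rceil$, and let $\nu$ be uniform. A transition draws a level $l\in\{1,\dots,J\}$ with $\Pr(l\ge j)=2^{-(j-1)/d}$ and resamples the first $l$ bits uniformly.

The Walsh characters diagonalize $P$. For each $1\le j\le J$, a fraction $2^{-j}$ of them have eigenvalue $1-2^{-(j-1)/d}$. Splitting the sum below at $2^{-j}=u^d$ gives, for $u\ge1/H$,

$$G(u)\le\frac{2^{-J}}u+\sum_{j=1}^J2^{-j}\min\big(1/u,\;2\cdot2^{(j-1)/d}\big)\le Ku^{d-1},$$

with $K$ depending only on $d$. Since $N=0$, the chain is $(d,K,H)$-diffusive.

We use only the following two properties.

- **(P1)** $P$ is symmetric, positive semidefinite, and invariant under a transitive group of permutations.
- **(P2)** For each fixed $y\in(-1,0)$, a fraction at least $H^{dy-o(1)}$ of the eigenvalues of $A$ equal $H^{y+o(1)}$.

The lazy cycle with $n\ge\sqrt H$ also has both properties, because the eigenvalues of $I-P$ are $\sin^2(\pi j/n)$. It is diffusive by Proposition 1.

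### C.2 Two Necessary Conditions

Write the controller's transfer function in lowest terms as $\phi=\mathsf N/\mathsf Q$, with $\mathsf Q$ monic of degree at most $m$. Put $\psi=s\mathsf Q/\mathsf N$ and $\mathcal T_\lambda=\lambda/(\psi+\lambda)$.

**Lemma 5.** Suppose the controller contracts in time $\tau\ge1$ on a chain satisfying (P1). Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Then every root of $s\mathsf Q+\lambda_l\mathsf N$ has real part at most $-1/(4\tau)$. In particular, $\mathsf N(0)\ne0$. Moreover,

$$\frac1n\sum_l\frac{\gamma(\lambda_l-1/H)}{\lambda_l^2}\cdot\frac1{2\pi}\int_{\mathbb R}|\mathcal T_{\lambda_l}(i\omega)|^2\,\mathrm d\omega\le1.\tag{14}$$

*Proof.* The iterates depend only on $\phi$, so we may use a minimal realization. On an eigenvector of $A$ with eigenvalue $\lambda$, the mean iteration matrix is $I+hF_\lambda$, where

$$F_\lambda=\begin{pmatrix}-a\lambda&\mathsf c^\top\\-\lambda\mathsf b&\mathsf D\end{pmatrix},\qquad\det(sI-F_\lambda)=s\mathsf Q+\lambda\mathsf N.$$

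Let $\mathsf e$ be the first coordinate vector and $B=(a,\mathsf b^\top)^\top$. Then

$$\mathsf e^\top(sI-F_\lambda)^{-1}\mathsf e=\frac{\mathsf Q}{s\mathsf Q+\lambda\mathsf N},\qquad\mathsf e^\top(sI-F_\lambda)^{-1}B=\frac{\mathsf N}{s\mathsf Q+\lambda\mathsf N}.$$

Start from the eigenvector. Jensen's inequality gives $\mathsf e^\top(I+hF_\lambda)^t\mathsf e=O(e^{-ht/(2\tau)})$. The first fraction has no cancellation, so every eigenvalue $s$ of $F_\lambda$ satisfies $|1+hs|\le e^{-h/(2\tau)}$. This proves the first claim.

For the second, let $\xi=(V,w)$, let $F$ act as $F_\lambda$ on each eigenspace, and let $\zeta_t=e_t+AV_t$. Then

$$\xi_{t+1}=(I+hF)\xi_t+(M_t-hI)F\xi_t+BM_t\zeta_t.$$

The last two terms are martingale differences. They are uncorrelated, because $\zeta_t$ is centered given $M_t$ and the past. The coordinates of $M_t\zeta_t$ are conditionally uncorrelated, with variances $h\gamma^2\operatorname{Var}[V_t(X')\mid x]$.

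Define $R_j(\lambda)=\mathsf e^\top(I+hF_\lambda)^jB$ and

$$\mathcal V(f)=\gamma^2\sum_x\nu(x)\operatorname{Var}[f(X')\mid x]=\gamma^2\langle f,(I-P^2)f\rangle.$$

By (P1), $\mathcal V(R_j(A)\mathbf 1_x)=\nu(x)k_j$, where $k_j$ does not depend on $x$ and

$$k_j=\frac{\gamma^2}n\operatorname{tr}\big[(I-P^2)R_j(A)^2\big]\ge\frac1n\sum_l\gamma(\lambda_l-1/H)R_j(\lambda_l)^2.$$

Unroll the recursion and retain only the contribution of its last term. The numbers $f_t=\mathbb E\mathcal V(V_t)$ then satisfy

$$f_t\ge h\sum_{j<t}k_{t-1-j}f_j.$$

Choose $V_0$ with $f_0>0$. Contraction gives $0<\sum_tf_t<\infty$, so summing over $t$ shows that $h\sum_jk_j\le1$.

Finally, the matrix $X=h\sum_j(I+hF_\lambda)^jBB^\top(I+hF_\lambda^\top)^j$ solves

$$F_\lambda X+XF_\lambda^\top=-BB^\top-hF_\lambda XF_\lambda^\top.$$

Since $F_\lambda$ is stable, $X\succeq\int_0^\infty e^{tF_\lambda}BB^\top e^{tF_\lambda^\top}\mathrm dt$. Plancherel's theorem gives

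$$h\sum_jR_j(\lambda)^2\ge\frac1{2\pi\lambda^2}\int|\mathcal T_\lambda(i\omega)|^2\,\mathrm d\omega,$$

and (14) follows. ∎

### C.3 Proof of Theorem 2

Since $\chi_m\le1/2$, we may assume $\iota<1/2$, so that $\tau=H^{1-\chi_m-\iota}\ge1$. Suppose that controllers of order $m$ contract in time $\tau$ along a sequence $H\to\infty$. By (14) and (P2), for each fixed $y\in(-1,0)$ there is an eigenvalue $\lambda$ with

$$\lambda=H^{y+o(1)},\qquad\int|\mathcal T_\lambda(i\omega)|^2\,\mathrm d\omega\le H^{(1-d)y+o(1)}.\tag{15}$$

We study the limiting log-log graph of $|\psi|$, as in the Newton polygon method.

**Step 1: the limiting graph.** Pass to a subsequence on which the degrees of $\mathsf Q$ and $\mathsf N$ are constant and $\log_H|z|$ converges in $[-\infty,\infty]$ for each zero and pole $z$ of $\psi$. Call the finite limits *breakpoints*. With $c_H$ the ratio of the leading coefficients of $\psi$, define

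$$\Psi_H(x)=\log_H|c_H|+\sum_{\text{zeros}}\max(x,\log_H|z|)-\sum_{\text{poles}}\max(x,\log_H|z|).$$

These functions are uniformly Lipschitz. Along a further subsequence, they converge to a function $\Psi$ that is either identically $\pm\infty$, or continuous and linear with integer slope between breakpoints. If $x$ is not a breakpoint, then $\log_H|\psi(s)|-\Psi_H(x)\to0$ uniformly on $H^x\le|s|\le2H^x$.

Put $x_*=-1+\chi_m+\iota$. By Lemma 5, $\mathcal T_{1/H}$ is holomorphic on $|s|<H^{x_*}/4$ and equals $1$ at zero. By the maximum principle, every smaller circle about zero has a point where $|\mathcal T_{1/H}|\ge1$, and there $|\psi|\le2/H$. Hence $\Psi\le-1$ on $(-\infty,x_*]$.

For $x>0$ and $y\in(-1,0)$, (15) gives some $\omega\in[H^x,2H^x]$ with $|\mathcal T_\lambda(i\omega)|\le1/2$, and there $|\psi|\ge\lambda$. Letting $x\downarrow0$ and $y\uparrow0$ shows that $\Psi(0)\ge0$.

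Thus $\Psi$ is finite, and there are $x_*\le x_0<x_1\le0$ with

$$\Psi(x_0)=-1,\qquad\Psi(x_1)=0,\qquad-1<\Psi<0\ \text{ on }(x_0,x_1).$$

The breakpoints divide $(x_0,x_1)$ into open intervals, which we call *pieces*.

**Step 2: constraints on a piece.** Consider a piece $(x,x+\ell)$ of slope $p\ge2$. Its neighboring zeros and poles have modulus at most $H^{x+o(1)}$ or at least $H^{x+\ell-o(1)}$. Factoring $\psi$ gives a real $C_H\ne0$ such that

$$\psi(s)=C_Hs^p\big(1+O(H^{-\ell/2+o(1)})\big)\qquad\text{for }|s|=H^{x+\ell/2+o(1)}.\tag{16}$$

Take $\lambda$ from (15) with $y=\Psi(x+\ell/2)$, and let $\omega_0=(\lambda/|C_H|)^{1/p}=H^{x+\ell/2+o(1)}$. Along a subsequence,

$$1+\psi(\omega_0s)/\lambda\to1\pm s^p$$

locally uniformly on $\mathbb C\setminus\{0\}$. Unless $p=2$ and the sign is positive, the limit has a zero in the open right half-plane. By Hurwitz's theorem, so does $\psi+\lambda$ for large $H$, contradicting Lemma 5. Hence $p=2$ and $C_H>0$.

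By (16), $|\psi(i\omega)+\lambda|\le\lambda H^{-\ell/2+o(1)}$ whenever $|\omega-\omega_0|\le\omega_0H^{-\ell/2}$. Therefore

$$\int|\mathcal T_\lambda(i\omega)|^2\,\mathrm d\omega\ge H^{x+\ell-o(1)}.$$

Comparing with (15) gives $x+\ell\le(1-d)(\Psi(x)+\ell)$, that is,

$$\ell\le Z(x):=\frac{(1-d)\Psi(x)-x}d.\tag{17}$$

**Step 3: counting pieces.** The first piece of slope $2$ has at least two zeros of $\psi$ to its left. Two successive pieces of slope $2$ are separated by at least one breakpoint. The net change of slope between them is zero, so at least one zero of $\psi$ lies there. Since $\psi$ has at most $m+1$ zeros, there are at most $m$ pieces of slope $2$. All other pieces have slope at most $1$.

The function $Z$ has slope $q-1$ on the pieces of slope $2$ and decreases on the others. Let $\Sigma_j$ be the total length of the first $j$ pieces of slope $2$. Then (17) gives

$$\Sigma_j\le Z(x_0)+q\,\Sigma_{j-1}.$$

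So the total length $\Sigma$ of all these pieces is at most $v_m\max(Z(x_0),0)$.

Let $g=1+x_0\ge\chi_m+\iota>0$. The slope bounds give

$$1=\Psi(x_1)-\Psi(x_0)\le x_1-x_0+\Sigma\le-x_0+\Sigma,$$

so $g\le\Sigma$. Since $Z(x_0)=1-g/d$, we obtain $g\le v_m(1-g/d)$. This rearranges to $g\le dv_m/(d+v_m)=\chi_m$, a contradiction. ∎
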